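# Quantifier-Free Interpolation in Presburger Arithmetic with Divisibility by Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Program analysis by Craig interpolation needs a decidable assertion language that contains its own interpolants. Quantifier-free Presburger arithmetic with uninterpreted predicates and functions is such a language once division by integer literals is added. We extend this closure theorem to divisibility by arbitrary terms. We prove that quantifier-free Presburger arithmetic with division by literals, remainder, greatest common divisor, and uninterpreted predicates and functions (PARG+UF) is closed under interpolation. It is the least expressive logic with this property that contains the quantifier-free formulae with binary divisibility and uninterpreted symbols. In the presence of a unary predicate, none of its three additional operations can be dropped. We also determine the total functions that are existentially definable from addition, order and divisibility. Interpolants can be computed by enumeration; we give no bound on their size.

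## 1 Introduction

A *Craig interpolant* for an unsatisfiable conjunction $A\wedge B$ is a consequence of $A$ that contradicts $B$ and mentions only symbols common to the two [7]. When $A$ and $B$ describe the two halves of an infeasible program path, an interpolant is an assertion for the point between them. Such assertions are passed back to a solver, so they should lie in the same decidable logic as the input [18].

For integer programs, Brillout, Kroening, Rümmer and Wahl [5] showed that quantifier-free Presburger arithmetic loses this property when uninterpreted predicates or functions are added. They also showed that it is regained in the logics PAID+UP and PAID+UF, whose guarded quantifiers amount to division by integer literals. Bruttomesso, Ghilardi and Ranise [6] generalised the uninterpreted part to a large class of theories. In both results, every divisor is a literal.

Our aim is to remove that restriction. A ring buffer of unknown capacity $m$ is accessed at position $i\bmod m$, and a loop with unknown stride $s$ visits positions $c$ with $s\mid c-a$. Quantifier-free Presburger arithmetic with such *divisibility by variables* (PAD) is decidable, by a theorem of Bel'tyukov [4] and Lipshitz [12].

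The usual route to integer interpolants is closed for this logic. With quantifiers, addition and divisibility define multiplication, so no supply of computable operations gives quantifier elimination. Already the projection of $c\mid x\wedge 1<c<x$ is the set of composite numbers. It is therefore not evident that any manageable extension of PAD is closed under interpolation.

We show that it suffices to add the operations of Euclid's algorithm, *remainder* and *greatest common divisor*, to division by literals. The proof joins a nonstandard model of $A$ with a nonstandard model of $B$. If their common part is closed under these operations, the divisibilities of the two models form a system to which Lipshitz's local-to-global principle applies. This yields an integer model of $A\wedge B$.

In summary, we prove that the resulting quantifier-free logic PARG+UF is closed under interpolation, and that it is the least expressive such logic containing PAD+UF. Interpolants can be chosen to respect the polarities of predicates. They can be chosen in PAID+UF as soon as *one* of the inputs is in PAID+UF, so the closure results of [5] are special cases.

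## 2 Background

### 2.1 Presburger Arithmetic with Remainder and GCD

*Syntax and semantics.* We write $c$ for uninterpreted constants, $p$ for uninterpreted predicates, $f$ for uninterpreted functions, $\alpha$ for integer literals and $n$ for positive integer literals. The logic PARG+UF is given by the grammar

$$
\begin{aligned}
\phi\ &::=\ t=t\ \big|\ t\le t\ \big|\ (t\mid t)\ \big|\ p(t,\dots,t)\ \big|\ \phi\wedge\phi\ \big|\ \phi\vee\phi\ \big|\ \neg\phi\\
t\ &::=\ \alpha\ \big|\ c\ \big|\ \alpha t+\dots+\alpha t\ \big|\ t\div n\ \big|\ t\bmod t\ \big|\ \gcd(t,t)\ \big|\ f(t,\dots,t)
\end{aligned}
$$

Formulae are interpreted over $\mathbb Z$, where $0\mid y$ means $y=0$. The three operations are fixed by the standard equivalences

$$z=x\div n\iff 0\le x-nz<n \tag{1}$$

$$z=x\bmod y\iff (y=0\wedge z=x)\vee(y\mid x-z\ \wedge\ 0\le z<|y|) \tag{2}$$

$$z=\gcd(x,y)\iff z\ge0\ \wedge\ z\mid x\ \wedge\ z\mid y\ \wedge\ \exists u.\,(x\mid u\ \wedge\ y\mid z-u). \tag{3}$$

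*Fragments.* PAD+UF is the fragment without $\div$, mod and gcd. PAID+UF is the fragment without mod and gcd in which the left side of every divisibility atom is an integer literal. This is the quantifier-free form of the logic of that name in [5]. Replacing the suffix +UF by +UP excludes uninterpreted functions. Omitting the suffix excludes uninterpreted predicates as well.

*Interpolants.* An interpolant for $A\wedge B$ is a formula $I$ such that $A$ implies $I$, the conjunction $I\wedge B$ is unsatisfiable, and every uninterpreted symbol of $I$ occurs in both $A$ and $B$. Following Lyndon [13], we say that $I$ *respects polarities* if a predicate occurs in $I$ with a given polarity only when it occurs in $A$ with that polarity and in $B$ with the opposite one. A logic is *closed under interpolation* if it contains an interpolant for every unsatisfiable conjunction of two of its formulae.

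### 2.2 Nonstandard Models

Let $T$ be the complete first-order theory of $\mathbb Z$ with $0,1,+,-,<$, the operations $\div n$, mod and gcd. In this theory $x\mid y$ abbreviates $y\bmod x=0$. Every model of $T$ contains $\mathbb Z$, whose elements we call *standard*. The first-order laws of divisibility hold in all models. In particular, for each standard $n$,

$$x\mid y\ \text{ and }\ |y|\le n|x|\quad\Longrightarrow\quad y\in\mathbb Zx. \tag{4}$$

We use three published results.

- **(R1)** Satisfiability of PAD formulae is decidable [4, 12].
- **(R2)** A *$\mathbb Z$-group* is an ordered abelian group with least positive element $1$ in which, for every $n\geq 1$, each element is congruent modulo $n$ to one of $0,\dots,n-1$. By Presburger's quantifier elimination, an inclusion of $\mathbb Z$-groups with the same $1$ is elementary for the language $0,1,+,-,<$ [15, Sect. 3.1].
- **(R3)** Let $v_q$ be the $q$-adic valuation for a prime $q$, with $v_q(0)=\infty$. The theory of $\mathbb Z$ with $0,1,+,-$, the predicates $n\mid x$ and the relation $v_q(x)\le v_q(y)$ eliminates quantifiers [1, Thm. 1.1].

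## 3 Interpolation for Uninterpreted Predicates and Functions

### 3.1 Remainders and GCDs in Interpolants

We first examine what interpolants for PAD formulae have to express.

*Example 1.* Two accesses to a ring buffer give the unsatisfiable conjunction of

$$A=\ m\mid i-c\ \wedge\ 0\le c<m\ \wedge\ p(c),\qquad B=\ m\mid i-d\ \wedge\ 0\le d<m\ \wedge\ \neg p(d).$$

For $m>0$, every interpolant agrees with $p(i\bmod m)$. New operations also arise without predicates. Let

$$A=\ s\mid c-a\ \wedge\ t\mid c-b,\qquad B=\ d\mid s\ \wedge\ d\mid t\ \wedge\ \neg(d\mid a-b).$$

Here $A$ says that two strided accesses collide. Up to equivalence, the only interpolant is $\gcd(s,t)\mid a-b$. □

Every formula of our grammar is forced in this way.

**Lemma 2.** *For every PARG+UF formula $\phi$ one can compute PAD+UF formulae $A,B$, using the uninterpreted symbols of $\phi$ and fresh constants, such that $A\wedge B$ is unsatisfiable and all its interpolants are equivalent to $\phi$.*

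*Proof.* Working from the inside out, replace each subterm headed by $\div$, mod or gcd with a fresh constant. Call the result $\phi'$. Let $\delta$ be the conjunction of the corresponding right sides of (1)–(3), with a fresh constant for each witness $u$. Every interpretation of the symbols of $\phi$ extends to a model of $\delta$, and $\delta$ implies $\phi\leftrightarrow\phi'$. Take $A=\delta\wedge\phi'$, and let $B$ be a copy of $\delta\wedge\neg\phi'$ with different fresh constants. An interpolant mentions no fresh constant, so it is true wherever $\phi$ is true and false elsewhere. □

The formula $A$ in this proof is equisatisfiable with $\phi$. Ackermann's elimination of uninterpreted symbols and (R1) therefore show that PARG+UF is decidable.

Theorem 4 of [5] shows that division by literals is needed for Presburger arithmetic with predicates. In Appendix A we prove that each of our three operations is needed, even when the other two are available.

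**Theorem 3.** *Remove from the terms of PARG+UP either all operations $\div n$, or mod, or gcd. The remaining logic is not closed under interpolation. In each case there is a counterexample in PAD+UP with one unary predicate.*

### 3.2 Closure under Interpolation

Our main result is that nothing further is needed.

**Theorem 4 (Interpolation).** *Let $A,B$ be PARG+UF formulae such that $A\wedge B$ is unsatisfiable. Then one can compute a PARG+UF interpolant that respects polarities. If at least one of $A,B$ is in PAID+UF, this interpolant can be chosen in PAID+UF.*

The proof rests on a statement about arithmetic alone. Two models $M_1,M_2$ of $T$ form a *pair over* $G=M_1\cap M_2$ if $G$ contains their common $0$ and $1$, is closed under $+$, $-$ and all $\div n$, and inherits the same operations and order from both. The pair is *full* if $G$ is also closed under mod and gcd, again with the same values in both models.

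**Lemma 5 (Joint realisation).** *Let $M_1,M_2$ be a pair, and let $X\subseteq M_1\cup M_2$ be finite. For $i=1,2$, let $\phi_i$ be a PARG formula with elements of $X\cap M_i$ as its constants, true in $M_i$. Suppose that the pair is full, or that $\phi_1$ is in PAID. Then $\phi_1\wedge\phi_2$ holds in $\mathbb Z$ under some injective assignment $h\colon X\to\mathbb Z$.*

The lemma is proved in Appendix B. The difficulty is that divisibilities from the two models combine. In the ring buffer example, $m$ divides the mixed difference $c-d$, which is smaller than $m$ in absolute value, and so $c$ and $d$ cannot be kept apart. Closure of $G$ under gcd lets us describe the mixed elements that a given element must divide. Closure under mod then shows that none of them is too small.

*Proof (of Theorem 4).* Put $A,B$ in negation normal form. We call the second assertion of the theorem the *one-sided case*. In that case we assume that $A$ is in PAID+UF, since otherwise we can exchange the inputs and negate the interpolant.

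Let $\mathcal I$ be the set of PARG+UF formulae over the common symbols that respect polarities. In the one-sided case, restrict $\mathcal I$ to PAID+UF. This set contains *true* and *false* and is closed under $\wedge$ and $\vee$. It suffices to show that $\mathcal I$ contains an interpolant, because one can then be found by enumeration and the decision procedure. Suppose that it contains none.

*Two models.* We consider models of $T$ expanded by interpretations of the uninterpreted symbols. Let $\Theta$ be the set of consequences of $T\cup\{A\}$ in $\mathcal I$. By compactness $T\cup\Theta\cup\{B\}$ has a model $M_2$, since otherwise a finite conjunction from $\Theta$ would be an interpolant. The set

$$T\cup\{A\}\cup\{\neg\theta:\theta\in\mathcal I\text{ is false in }M_2\}$$

has a model $M_1$, since otherwise a finite disjunction of such $\theta$ would belong to $\Theta$. Thus

$$\text{every formula of }\mathcal I\text{ true in }M_1\text{ is true in }M_2. \tag{5}$$

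Call a term *shared* if its uninterpreted symbols are common to $A$ and $B$ and, in the one-sided case, it avoids mod and gcd. Equations and inequalities between shared terms lie in $\mathcal I$, as do their negations. By (5), we can identify the values of each shared term in the two models and make all other elements distinct. Then $M_1,M_2$ are a pair over the set $G$ of these values. The pair is full unless we are in the one-sided case. Common function symbols agree on arguments from $G$.

*An integer model.* Let $X$ consist of the values of the subterms of $A$ in $M_1$ and of $B$ in $M_2$. Let $\phi_1$ be the conjunction of the following facts:

- for each subterm of $A$ that is an integer literal or is headed by an arithmetic operation, the equation giving its value in terms of the values of its arguments;
- each arithmetic atom or negated atom of $A$ that is true in $M_1$, stated for the values of its arguments, with literal divisors left in place.

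Define $\phi_2$ from $B$ and $M_2$ in the same way, and take $h$ from Lemma 5.

Interpret each constant by the $h$-image of its value. For each subterm $f(\bar t)$ with argument values $\bar a$ and value $b$, require $f(h(\bar a))=h(b)$. For each predicate literal of $A$ true in $M_1$, or of $B$ true in $M_2$, require the same literal at the $h$-image of its argument values.

These requirements are consistent. Since $h$ is injective, two conflicting requirements would concern the same tuple $\bar a$. They would have to come from different models, so $\bar a$ is the value of a tuple $\bar u$ of shared terms. For a function there is no conflict, as the models agree on $G$. For a predicate, the literal from $A$, applied to $\bar u$, would lie in $\mathcal I$ and violate (5).

Complete the interpretation arbitrarily. By induction, each subterm evaluates to the $h$-image of its former value, and every literal that was true remains true. Hence $A\wedge B$ holds over $\mathbb Z$, a contradiction. □

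Combining the theorem with Lemma 2, we obtain:

**Corollary 6.** *PARG+UF is closed under interpolation. Every logic over $\mathbb Z$ that contains PAD+UF and is closed under interpolation can express all PARG+UF formulae. The same holds with +UP in place of +UF, and with no suffix.*

*Quotients and least common multiples.* The theorem fails if a binary quotient or lcm is added. For $y\ne0$, the equation $z=xy$ is equivalent to $y\mid z\wedge z\div y=x$, and $\operatorname{lcm}(x,x+1)=x^2+x$. Either operation thus makes multiplication existentially definable. Every recursively enumerable set is then existentially definable [16], including two disjoint sets that no decidable set separates. Their definitions have no quantifier-free interpolant built from computable operations and relations.

## 4 Consequences for Definability and Theory Combination

### 4.1 Existentially Definable Sets and Functions

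A subset of $\mathbb Z^k$ is *existentially definable* if it is a projection of the solution set of a PAD formula. By (1)–(3), using PARG formulae instead gives the same sets.

**Corollary 7.**

*(i) Any two disjoint existentially definable subsets of $\mathbb Z^k$ are separated by a PARG formula. In particular, a set and its complement are both existentially definable if and only if the set is defined by a PARG formula.*

*(ii) A total function $F\colon\mathbb Z^k\to\mathbb Z$ has an existentially definable graph if and only if it is given by a finite case distinction with PARG formulae as conditions and PARG terms as values.*

*Proof.* For (i), apply Theorem 4 to the two definitions, with disjoint constants for their witnesses.

In (ii), such a case distinction clearly has an existentially definable graph. Conversely, let $\exists\bar u.\,\phi(\bar x,y,\bar u)$ define the graph of $F$. We claim that there are finitely many terms $t_j(\bar x)$ such that $F(\bar x)$ always equals one of them. Otherwise, compactness gives a model $M_1$ of $T$ satisfying some $\phi(\bar a,b,\bar c)$ with $b$ outside the substructure $G$ generated by $\bar a$. Let $M_2$ be a copy of $M_1$ over $G$ that meets it exactly in $G$. This pair is full. Lemma 5, applied to the two copies of $\phi(\bar a,b,\bar c)$, gives two different values of $F$ at one integer argument, which proves the claim.

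Each set $\{\bar x:F(\bar x)=t_j(\bar x)\}$ is existentially definable, and so is its complement. By (i), it is defined by a PARG formula. □

Each such function is therefore computable in polynomial time, using a fixed number of arithmetic operations, remainders and gcds.

### 4.2 Combination with Other Theories

A theory has *strong sub-amalgamation* if any two of its models with a common substructure $G$ embed into a third model, by embeddings that agree on $G$ and whose images meet only in the image of $G$. The union of two stably infinite theories with this property and with disjoint signatures has quantifier-free interpolation [6, Cor. 3.4].

**Corollary 8.** *The theory $T$ has strong sub-amalgamation. Hence $T\cup T'$ has quantifier-free interpolation for every stably infinite theory $T'$ with strong sub-amalgamation whose signature is disjoint from that of $T$.*

*Proof.* After renaming, two models with a common substructure form a full pair. Consider $T$, their two diagrams, and the disequalities between distinct elements of their union. By Lemma 5, every finite subset is satisfiable in $\mathbb Z$, so compactness gives the required model. All models of $T$ are infinite, so $T$ is stably infinite. □

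Theories with strong sub-amalgamation discussed in [6] include recursive data structures and extensional arrays with a difference function.

## 5 Related Work and Conclusion

**Related work.** The closest results are Corollary 7 and Theorem 10 of Brillout et al. [5], and their generalisation by Bruttomesso et al. [6]. The latter establish strong amalgamation for arithmetic with division by literals by means of quantifier elimination. The passage from amalgamation to interpolation in our proof of Theorem 4 is the method of Bacsich [2] and of [6]. Our contribution is the amalgamation itself, Lemma 5, for an arithmetic without quantifier elimination.

Griggio et al. [10] use ceilings with literal denominators to extract integer interpolants from proofs, and Rümmer [18] surveys the area. Raya and Ringeissen [17] extend quantifier-free interpolation to richer array languages.

The local-to-global principle for divisibility is due to Lipshitz [12]. It was refined by Lechner et al. [11] and Défossez et al. [8], whose divisibility modules suggested the groups in Lemma 10. Lemma 12 is a version of that principle for ordered groups. We claim no novelty for its method, and prove it to have the exact form we need. The order in Lemma 9 comes from the standard coheir construction of model theory. Barros et al. [3] show that existential arithmetic with divisibility is NEXP-complete.

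Van den Dries and Wilkie [9] determine the laws of addition with order and divisibility, and prove growth properties of existentially definable sets and functions. Corollary 7 describes the total functions exactly. Elimination results are known in two more restricted settings: positive existential formulae with coprimeness and without order [19], and Presburger arithmetic with one multiplicative parameter [14]. We know of no earlier quantifier-free interpolation theorem for arithmetic with order and unrestricted divisors.

**Conclusion.** The closure theorem for Presburger arithmetic with uninterpreted predicates and functions extends to divisibility by variables. The interpolants require exactly the expressive power of division by literals, remainder and gcd. Unlike the calculus of [5], our argument does not extract interpolants from proofs, and its use of compactness gives no explicit size bound. An interpolating calculus for PARG+UF and bounds on its interpolants remain to be found.

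## A Theorem 3: None of the Three Operations Can Be Dropped

Let $o(x,y)$ be $x\div2$, $x\bmod y$ or $\gcd(x,y)$, according to the operation removed. By Lemma 2, it suffices to show that $p(o(x,y))$ is not equivalent to a formula $\psi$ over $p,x,y$ in the remaining logic.

Suppose it is, and let $t_1,\dots,t_r$ be the arguments of $p$ in $\psi$. At every integer point, $o(x,y)$ equals some $t_j(x,y)$. Otherwise, changing $p$ at $o(x,y)$ would leave $\psi$ unaffected. The same then holds in a nonprincipal ultrapower $M$ of the ordered ring $\mathbb Z$ over $\mathbb N$. We obtain a contradiction by finding a subgroup $G\supseteq\mathbb Z$ of $M$ that is closed under the remaining operations but not under $o$.

We use two observations.

- (a) If any two nonstandard elements of $G$ are bounded in absolute value by standard multiples of each other, then $G$ is closed under mod. Indeed, $u\bmod v$ is standard for standard $v\ne0$, and lies in $u+\mathbb Zv$ otherwise.
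- (b) Two linearly dependent elements of a finitely generated subgroup are integer multiples of one element of it. Their gcd therefore lies in that subgroup.

*Division by literals.* Let $x$ be nonstandard and $G=\mathbb Z+\mathbb Zx$. Two independent elements of $G$ have a nonzero standard integer combination, so their gcd is standard. By (a) and (b), $G$ is closed under mod and gcd. It does not contain $x\div2$.

*Greatest common divisor.* Let $t>0$ be divisible by every standard positive integer. Let $u,v>0$ be coprime, with $u/v$ infinitely close to $\sqrt2$. Put $x=tu$, $y=tv$ and $G=\mathbb Z+\mathbb Qx+\mathbb Qy\subseteq M$. This group is closed under all $\div n$. As $\sqrt2$ is irrational, every nonstandard element of $G$ is within a standard factor of $y$ in absolute value, so (a) applies. But $\gcd(x,y)=t$ is nonstandard and $t/y$ is infinitesimal, so $t\notin G$.

*Remainder.* Let $y>0$ be nonstandard, and put $H=\mathbb Z+\mathbb Zy$. Enumerate $(\mathbb Z\setminus\{0\})\times H$ as $(a_j,\ell_j)_{j\ge1}$, and set $n_j=\max(j,|a_j|)$.

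For a standard prime $q$, taking residues maps $M$ to the $q$-adic integers. Choose a $q$-adic integer $\xi_q$ such that $a_j\xi_q+\ell_j$ is nonzero for all $j$, and is a unit whenever $q>n_j$. This excludes only countably many points and at most $q-1$ residue classes modulo $q$. Consider the following conditions on $x\in M$:

- $x>y^2$;
- $x\equiv\xi_q\pmod{q^m}$ for all standard primes $q$ and standard $m\geq 1$;
- for each $j$, no prime $r$ of $M$ with $n_j<r\le y^2$ divides $a_jx+\ell_j$.

For a standard $J$, restrict attention to $j,q,m\le J$. The congruences settle the last condition for primes $r\le J$. For each larger prime, at most $J$ residues are excluded. The Chinese remainder theorem, transferred to $M$, thus satisfies these finitely many conditions. Since $M$ is $\aleph_1$-saturated, some $x$ satisfies all of them.

If $0\ne\ell\in H$, then $|\ell|\le y^2$. The prime factors of $\gcd(a_jx+\ell_j,\ell)$ are therefore at most $n_j$, and each has a standard exponent. Hence

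$$\gcd(w,\ell)\text{ is standard for all }w\in(H+\mathbb Zx)\setminus H\text{ and }\ell\in H\setminus\{0\}. \tag{6}$$

Let $G$ consist of the elements of $M$ with a standard positive multiple in $H+\mathbb Zx$. It is closed under all $\div n$. For closure under gcd, scaling and (b) reduce the question to independent $u,v\in H+\mathbb Zx$. If both lie in $H$, their gcd is standard as in the first case. Otherwise, say $u\notin H$. Some integer combination $\ell$ of $u,v$ is a nonzero element of $H$, and $\gcd(u,v)$ divides $\gcd(u,\ell)$. It is standard by (6).

Finally, $x-(x\bmod y)$ is a multiple of $y$ that exceeds every element of $H$. If it belonged to $G$, a standard multiple of it would contradict (6) with $\ell=y$. Thus $x\bmod y\notin G$. □

## B Lemma 5: Joining Two Models

Fix a pair $M_1,M_2$ over $G$. We treat in turn the order, the multiples of an element, and the valuation at each standard prime.

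### B.1 A Common Order

**Lemma 9.** *There is an elementary extension $N$ of $M_2$ that contains $M_1$ as an ordered subgroup, with $M_1\cap M_2=G$ inside $N$, such that for all $a\in M_1$, $b\in M_2$ and $g\in G$,*

$$|a-b|\le g\quad\Longrightarrow\quad |g'-b|\le g\ \text{ for some }g'\in G. \tag{7}$$

*Proof.* Take one constant for each element of $M_1\cup M_2$, and consider:

- the elementary diagram of $M_2$;
- the quantifier-free diagram of the ordered group $M_1$;
- the sentences $|a-b|>g$, for all $a\in M_1$ and all $b\in M_2$, $g\in G$ for which the conclusion of (7) fails.

The group $G$ is a $\mathbb Z$-group, so by (R2) it is an elementary substructure of the ordered group $M_1$. Given finitely many of our sentences, we can therefore reinterpret their constants from $M_1\setminus G$ as elements of $G$, keeping those of the second kind true. Those of the third kind then hold by the choice of $b$ and $g$. Every finite subset is thus satisfiable in $M_2$, and compactness gives $N$. The sentences with $g=0$ keep $M_2\setminus G$ disjoint from $M_1$. □

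We fix $N$ for the rest of this appendix. The inclusion of $M_1$ in $N$ need not preserve divisibility, so divisibility is always evaluated in $M_1$ or in $M_2$. For a full pair, the two relations agree on $G$.

### B.2 Mixed Multiples

**Lemma 10.** *Suppose that the pair is full. Every nonzero $c\in M_1\cup M_2$ belongs to a subgroup $D(c)$ of $N$ such that*

*(i) if $u\mid v$ holds in $M_1$ or in $M_2$, and $u\in D(c)$, then $v\in D(c)$;*

*(ii) if $w\in D(c)$ and $|w|\le n|c|$ for a standard $n$, then $w\in\mathbb Zc$.*

*Proof.* Choose $i$ with $c\in M_i$, and let $M_j$ be the other model. Put $G_c=\{g\in G: c\mid g\text{ in }M_i\}$ and

$$D(c)=\{a+b:\ a\in M_i,\ c\mid a,\ \ b\in M_j,\ g\mid b\text{ for some }g\in G_c\}.$$

The set $G_c$ contains $0$ and is closed under gcd. Hence $D(c)$ is a subgroup containing $c$.

(i) Write $u=a+b$, with $g\mid b$ as in the definition. Suppose first that $u\mid v$ holds in $M_i$. Then $b=u-a$ lies in both models, hence in $G$. So $c\mid g$ and $g\mid b$ both hold in $M_i$. It follows that $c$ divides $u$ and $v$, and $v\in D(c)$.

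Suppose next that $u\mid v$ holds in $M_j$. Then $a=u-b$ lies in $G$, hence in $G_c$. The element $\gcd(a,g)\in G_c$ divides $u$ in $M_j$. It therefore divides $v$, and again $v\in D(c)$.

(ii) Write $w=a+b$ with $g\mid b$ in the same way. We show that $b\in G$. If $g=0$, then $b=0$. Otherwise $|c|\le|g|$, and so $|a+b|\le n|g|$. By (7), some $g'\in G$ is within distance $n|g|$ of $b$ (if $j=2$) or of $-a$ (if $i=2$). In both cases $|b-g'|\le2n|g|$.

The element $g''=g'-(g'\bmod g)$ lies in $G$ and is divisible by $g$. Thus, in $M_j$,

$$g\mid b-g''\qquad\text{and}\qquad|b-g''|\le(2n+1)|g|.$$

By (4), $b\in g''+\mathbb Zg\subseteq G$. Consequently $w\in M_i$ and $c\mid w$. A second use of (4) gives $w\in\mathbb Zc$. □

### B.3 Solutions at a Single Prime

Let $\Gamma$ be a finitely generated ordered abelian group with least positive element $1$. Let $R$ be a finite set of pairs $(a,b)\in\Gamma^2$ with $a\ne0$, read as constraints $a\mid b$. For a prime $q$, write $\mathbb Z_{(q)}$ for the ring of rationals with denominator prime to $q$. A *local solution of $R$ at $q$* is an additive homomorphism $h_q\colon\Gamma\to\mathbb Z_{(q)}$ with $h_q(1)=1$ and

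$$h_q(a)\ne0,\qquad v_q(h_q(a))\le v_q(h_q(b))\qquad\text{for all }(a,b)\in R.$$

**Lemma 11.** *Suppose that the pair is full. For $i=1,2$, let $\Gamma_i\subseteq M_i$ be a finitely generated subgroup containing $1$, and let $R_i\subseteq\Gamma_i^2$ be a finite set of pairs $(a,b)$ with $a\ne0$ and $a\mid b$ in $M_i$. Then $R_1\cup R_2$ has a local solution on $\Gamma=\Gamma_1+\Gamma_2\subseteq N$ at every prime $q$.*

*Proof.* Write $x\preceq y$ for $\gcd(x,qy)=\gcd(x,y)$. In $\mathbb Z$ this is equivalent to $v_q(x)\le v_q(y)$. In particular, $x\mid y$ implies $x\preceq y$ in every model of $T$.

Let $\bar c$ be a basis of the free abelian group $\Gamma_1$, and write each $a\in\Gamma_1$ as an integer linear form $\ell_a(\bar c)$. Let $g_1,\dots,g_r$ generate $\Gamma_1\cap\Gamma_2\subseteq G$. The formula

$$\psi(\bar z)=\exists\bar x.\ \bigwedge_{k=1}^r\ell_{g_k}(\bar x)=z_k\ \wedge\bigwedge_{(a,b)\in R_1}\big(\ell_a(\bar x)\ne0\wedge\ell_a(\bar x)\preceq\ell_b(\bar x)\big)$$

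holds of $\bar g$ in $M_1$. By (R3), it is equivalent in $\mathbb Z$, and hence modulo $T$, to a quantifier-free formula in the language of $T$. As the pair is full, $\psi(\bar g)$ also holds in $M_2$.

Its witnesses define a homomorphism $\Gamma_1\to M_2$ that fixes $\Gamma_1\cap\Gamma_2$ pointwise. Together with the inclusion of $\Gamma_2$, this gives a homomorphism $\sigma\colon\Gamma\to M_2$. It satisfies $\sigma(1)=1$, $\sigma(a)\ne0$ and $\sigma(a)\preceq\sigma(b)$ for all $(a,b)\in R_1\cup R_2$.

The existence of such a homomorphism is expressed by a first-order sentence without parameters, which quantifies over the images of a basis of $\Gamma$. The sentence holds in $M_2$, and so in $\mathbb Z$. □

### B.4 Proof of Lemma 5

If $\phi_1$ is in PAID, it remains true in $N$, because the inclusion of $M_1$ preserves each $\div n$ by (1). Thus $N$ satisfies $\phi_1\wedge\phi_2$, with the elements of $X$ pairwise distinct. Since $N$ is a model of $T$, such elements also exist in $\mathbb Z$.

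Now suppose that the pair is full. Rewrite each atom $s\mid t$ of $\phi_i$ as $t\bmod s=0$. Let $X_i\subseteq M_i$ consist of $0$, $1$, the elements of $X\cap M_i$, and the values of all subterms of $\phi_i$.

For each subterm headed by $\div$, mod or gcd, instantiate the right side of (1), (2) or (3) in $M_i$. Choose a true disjunct in (2) and a witness in (3). Add the values of the terms in these instances to $X_i$. Let $R_i$ collect their divisibilities with nonzero left side. The other divisibilities read $0\mid0$ and are preserved by every homomorphism.

Let $\Gamma_i$ be generated by $X_i$, and put $\Gamma=\Gamma_1+\Gamma_2$ and $R=R_1\cup R_2$. Let $E$ be the set of positive differences of elements of $X_1\cup X_2$. We check the hypotheses of Lemma 12 below.

For a left side $d$ of $R$, let $U_d$ be the rational span of $D(d)\cap\Gamma$. A vector lies in $U_d$ exactly when some positive integer multiple of it lies in $D(d)\cap\Gamma$. Since $a\mid b$ implies $na\mid nb$, Lemma 10 gives hypothesis (a). Lemma 11 gives hypothesis (b).

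We obtain a homomorphism $h\colon\Gamma\to\mathbb Z$ that fixes $1$, satisfies $R$, and is strictly increasing on $X_1\cup X_2$. It preserves the chosen instances of (1)–(3). By induction, every subterm of $\phi_i$ therefore evaluates to the $h$-image of its value in $M_i$. Equations and inequalities keep their truth values, so the restriction of $h$ to $X$ is the required assignment. □

## C Local-to-Global Lemma

Let $\Gamma$ and $R$ be as in the first paragraph of Sect. B.3, and let $F$ be the set of left sides of $R$. Extend the order to $V=\Gamma\otimes\mathbb Q$. A subspace $U\subseteq V$ is *$R$-closed* if $(a,b)\in R$ and $a\in U$ imply $b\in U$.

**Lemma 12.** *Let $E\subseteq\Gamma$ be a finite set of positive elements. Suppose that*

*(a) every $d\in F$ lies in an $R$-closed subspace $U_d$ in which every element bounded in absolute value by an integer multiple of $|d|$ belongs to $\mathbb Qd$;*

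*(b) $R$ has a local solution at every prime.*

*Then there is a homomorphism $h\colon\Gamma\to\mathbb Z$ with $h(1)=1$, with $h(e)>0$ for all $e\in E$, and with $h(a)\mid h(b)$ for all $(a,b)\in R$.*

*Proof.* We assign values to the elements of a suitable basis one at a time, following Lipshitz [12].

*Step 1: a basis.* The nonzero convex subgroups of $\Gamma$ form a finite chain $\mathbb Z=C_0\subset\dots\subset C_l=\Gamma$. Each quotient $C_j/C_{j-1}$ is free and archimedean, so by Hölder's theorem it has an order embedding into $\mathbb R$. This linear form is positive on the images of the finitely many elements of $E\cap(C_j\setminus C_{j-1})$. Perturb it to a nonzero rational form with the same property, and scale that form so that it maps onto $\mathbb Z$.

Choose a basis of the quotient consisting of a basis of the kernel, followed by a vector of value $1$. Lifting these bases and listing them in order gives a basis $e_0=1,e_1,\dots,e_m$ of $\Gamma$.

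Let $V_k$ be the rational span of $e_0,\dots,e_k$. The *level* of a nonzero vector $s$ is the least $k$ with $s\in V_k$, and $\operatorname{lc}(s)$ is its coefficient at that $e_k$. By construction, $\operatorname{lc}(e)>0$ for $e\in E$. If $d\in F$ has level $k$, then $e_0,\dots,e_k$ lie in the convex subgroup generated by $d$. Hence (a) gives

$$U_d\cap V_k=\mathbb Qd. \tag{8}$$

*Step 2: test vectors and exceptional primes.* For each $d\in F$ of level $k$, use (8) to fix a basis

$$B_d=(e_0,\dots,e_k,\ x_1,\dots,x_r,\ y_1,\dots,y_t)$$

of $V$ such that $d,x_1,\dots,x_r$ is a basis of $U_d$. Let $\pi_d\colon V\to V_k$ be the associated projection. A vector $w$ lies in $U_d$ exactly when its $y$-coordinates vanish and $\pi_d(w)\in\mathbb Qd$.

Choose a finite set $S\subseteq\Gamma\setminus\{0\}$ such that:

- $F\subseteq S$;
- $S$ contains a nonzero integer multiple of each nonzero $\pi_d(a)$, for $a,d\in F$;
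- if $s,s'\in S$ have the same level and are not proportional, then $\operatorname{lc}(s')s-\operatorname{lc}(s)s'\in S$.

The last operation lowers the level, so a finite such set is obtained by closing from the top level downwards.

Let $P_0$ be the finite set of primes that are at most $|F|$, or divide some $\operatorname{lc}(s)$ with $s\in S$, or divide the numerator or denominator of a nonzero $B_d$-coordinate of an element of $F\cup\{e_0,\dots,e_m\}$ for some $d\in F$.

For $q\notin P_0$, all elements of $\Gamma$ have $B_d$-coordinates in $\mathbb Z_{(q)}$, and the nonzero coordinates of elements of $F$ are units. Moreover $q>|F|$, so counting gives:

$$\text{any }|F|\text{ or fewer nonconstant affine functions over }\mathbb F_q\text{ are simultaneously nonzero at some point.} \tag{9}$$

*Step 3: the induction.* For $k=0,\dots,m$ we define $h$ on $\Gamma\cap V_k$, along with increasing finite sets of primes $P_k$. When a prime $q$ first enters one of these sets, we fix a local solution $h_q$ on all of $\Gamma$ and a positive integer $\mu_q$ exceeding $v_q(h_q(a))$ for all $a\in F$. We maintain:

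- (I1) $h\equiv h_q\pmod{q^{\mu_q}}$ on $\Gamma\cap V_k$, for each $q\in P_k$;
- (I2) for $s\in S\cap V_k$, the integer $h(s)$ is nonzero and has all its prime factors in $P_k$;
- (I3) $h(e)>0$ for $e\in E\cap V_k$.

For $k=0$, set $h(e_0)=1$ and take the local solutions for $P_0$ from (b).

For $k>0$, use the Chinese remainder theorem to choose $h(e_k)\equiv h_q(e_k)\pmod{q^{\mu_q}}$ for all $q\in P_{k-1}$. Take it so large that every element of $S\cup E$ of level $k$ receives a value with the sign of its leading coefficient. Form $P_k$ by adding to $P_{k-1}$ the prime factors of $h(s)$ for all $s\in S\cap V_k$. It remains to find, for each new prime $q$, a local solution that agrees with $h$ on $\Gamma\cap V_k$.

*Step 4: a new prime.* Let $q\in P_k\setminus P_{k-1}$. By (I2) at stage $k-1$, an element of $S\cap V_k$ whose value is divisible by $q$ has level $k$. Furthermore,

$$\text{any two elements of }S\cap V_k\text{ with values divisible by }q\text{ are proportional.} \tag{10}$$

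Otherwise, eliminating $e_k$ between them would give an element of $S\cap V_{k-1}$ with value divisible by $q$.

Suppose first that $q$ divides no $h(d)$ with $d\in F\cap V_k$. By (9), we can give integer values to $e_{k+1},\dots,e_m$ so that the remaining elements of $F$ also receive values prime to $q$. This extension of $h$ is a local solution.

Otherwise, take $d\in F$ of level $k$ with $\varepsilon=v_q(h(d))\ge1$. Extend $h$ linearly to $V_k$, and define $h_q$ on $B_d$ by

$$h_q(e_j)=h(e_j)\ \ (j\le k),\qquad h_q(x_i)=q^{\varepsilon}\xi_i,\qquad h_q(y_i)=\eta_i,$$

with integers $\xi_i,\eta_i$ still to be chosen. Then $h_q$ maps $\Gamma$ into $\mathbb Z_{(q)}$. For $b\in U_d\cap\Gamma$ we have $\pi_d(b)=\rho d$, where $\rho\in\mathbb Z_{(q)}$ because $\operatorname{lc}(d)$ is a unit. Hence

$$v_q(h_q(b))\ge\varepsilon\qquad\text{for all }b\in U_d\cap\Gamma. \tag{11}$$

There are three kinds of $a\in F$.

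1. *Some $y$-coordinate of $a$ is nonzero.* Modulo $q$, the value $h_q(a)$ is a nonconstant affine function of $\bar\eta$ that does not depend on $\bar\xi$. By (9), choose $\bar\eta$ to make all these values units.
2. *The $y$-coordinates vanish and $a\notin U_d$.* Then $h_q(a)\equiv h(\pi_d(a))\pmod q$, and $\pi_d(a)\notin\mathbb Qd$. An integer multiple of $\pi_d(a)$ lies in $S\cap V_k$, and its value is prime to $q$ by (10). So $h_q(a)$ is a unit.
3. *$a\in U_d$.* Write $a=\rho d+\sum_i\beta_ix_i$, so that $q^{-\varepsilon}h_q(a)=\rho q^{-\varepsilon}h(d)+\sum_i\beta_i\xi_i$. If all $\beta_i$ vanish, this is a unit, because $\rho=\operatorname{lc}(a)/\operatorname{lc}(d)$ is one. By (9), choose $\bar\xi$ to make it a unit for all other such $a$.

Thus $v_q(h_q(a))$ is $0$ for $a\in F\setminus U_d$ and $\varepsilon$ for $a\in F\cap U_d$. Since $U_d$ is $R$-closed, (11) shows that $h_q$ is a local solution. This completes the induction.

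*Step 5: conclusion.* Let $(a,b)\in R$. By (I2), $h(a)\ne0$, and every prime factor $q$ of $h(a)$ lies in $P_m$. For such $q$, (I1) and the choice of $\mu_q$ give

$$v_q(h(a))=v_q(h_q(a))\le\min\{\mu_q,\ v_q(h_q(b))\}\le v_q(h(b)).$$

Hence $h(a)\mid h(b)$. Positivity on $E$ is (I3). □
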